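# POSITIVE SEMI-DEFINITE JACOBIANS AND FALSE MINIMA OF THE COMPLEMENTARITY GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dantzig and Cottle showed that a minimizer of $z^Tw(z)$ over $z\ge0$, $w(z)\ge0$ is complementary when the Jacobian of $w$ is positive semi-definite and a constraint qualification holds. We first ask what survives without the qualification. For a continuous mapping monotone on the orthant, every strict local minimizer is still complementary. So is every local minimizer if $w$ is analytic, its Jacobian is positive semi-definite on an open set containing the orthant, and the program is strictly feasible.

The main result is a construction showing that none of these three conditions can be omitted. Without any one of them, the local minimizers of an arbitrary polynomial program with compact feasible set reappear, each drawn out into an interval, as the non-complementary local minimizers. This happens even for a quadratic mapping, monotone on the orthant, whose program is strictly feasible and has exactly one complementary solution. For quadratic mappings monotone on the orthant, deciding feasibility is complete for the existential theory of the reals.

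Last, the existence theorem for matrices with positive principal minors is shown not to extend to polynomial mappings on the orthant. A planar mapping of degree nine has all principal minors of its Jacobian at least $1$ on the quadrant, yet has no complementary solution.

## I. The Optimality Criterion Without a Constraint Qualification

Let $w$ map the orthant $R^N_+$ into $R^N$, and write $J(z)$ for its Jacobian. Our subject is the program

$$(1)\qquad \text{Minimize } g(z)=z^Tw(z)\quad\text{subject to}\quad w(z)\ge0,\quad z\ge0 .$$

We call $g$ the *gap*. Matrices called positive (semi-)definite need not be symmetric. The Euclidean norm is $|\cdot|$, and $\mathbf 1$ is a vector of ones.

The mapping is *monotone* on a set if $(z'-z)^T(w(z')-w(z))\ge0$ there. On a convex set this follows from semi-definiteness of a continuous Jacobian, since

$$(2)\qquad v^T\big(w(z+v)-w(z)\big)=\int_0^1 v^TJ(z+sv)\,v\,ds .$$

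**DEFINITION 1:** A feasible point with $g=0$ is a *complementary solution*. A local minimizer of (1) with $g>0$ is a *false minimizer*. The program is *strictly feasible* if $w(\hat z)>0$ for some $\hat z\ge0$.

Dantzig and Cottle [3, Theorem 1] proved that a minimizer is complementary if $J$ is positive semi-definite there and the Kuhn–Tucker constraint qualification holds. Their proof applies equally to local minimizers. They noted that a positive definite Jacobian makes the qualification unnecessary, and left open how far the hypotheses could be weakened.

For affine mappings, where the qualification is automatic, Cottle, Pang and Venkateswaran [2] found the matrices for which every Kuhn–Tucker point is complementary. For nonlinear monotone mappings, Moré [12] proved that strict feasibility yields a complementary solution. Megiddo [9] showed that feasibility alone does not, by means of

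$$(3)\qquad w(x,y)=\big(1+2y(x-1),\;-(x-1)^2\big).$$

This example is the closest earlier work, and its constraint $-(x-1)^2\ge0$ is an ingredient of our construction.

One might expect the trouble to disappear under strict feasibility. Global minimizers are then complementary, and some other reformulations of monotone problems have no false stationary points at all [6]. Consider, however,

$$(4)\qquad w(x,y,t)=\big(1+2y(x-1),\;\;2t(y-1)-(x-1)^2,\;\;y(2-y)\big).$$

The symmetric part of its Jacobian is $\operatorname{diag}(2y,2t,0)$. The point $(1,\frac32,1)$ is strictly feasible, and $(\frac34,2,\frac1{32})$ is a complementary solution. The feasible points with $y<1$ are exactly the points $(1,y,0)$ with $0\le y<1$. All have gap $1$, so all are false minimizers.

Section II shows that such false minima can be as complicated as those of any compact polynomial program. We first establish the restrictions that monotonicity does impose.

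**DEFINITION 2:** A vector $v\ge0$ is *neutral* at a feasible point $z$ if $w(z+v)\ge w(z)$ and $g(z+v)=g(z)$.

Put $e=w(z+v)-w(z)$. Since $g(z+v)-g(z)=v^Tw(z)+z^Te+v^Te$, neutrality is equivalent to

$$(5)\qquad v\ge0,\quad e\ge0,\quad v^Tw(z)=z^Te=v^Te=0 .$$

For the rest of this section, $w$ is continuous and monotone on the orthant.

**THEOREM 1:** Let $z$ be feasible with $g(z)>0$, and let $\rho>0$. There is a vector $v$ neutral at $z$, possibly zero, such that either $\mathbf 1^Tv=\rho$ or $z+v$ is not a local minimizer.

**PROOF:** Write $w^0=w(z)$ and $\gamma=g(z)$. Take $0<\delta<1$ with $\delta\,\mathbf 1^Tz\le\rho/2$. On the simplex $C=\{a\ge0:\mathbf 1^Ta\le\rho\}$ define

$$f(a)=w\big((1-\delta)z+a\big)-(1-\delta)w^0 .$$

By the theorem of Hartman and Stampacchia [7], a continuous $f$ on a nonempty compact convex set $C$ has a point $a\in C$ with $f(a)^T(a'-a)\ge0$ for all $a'\in C$. Linear programming duality then supplies $\theta\ge0$ such that

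$$b:=f(a)+\theta\mathbf 1\ge0,\qquad a^Tb=0,\qquad \theta\,\mathbf 1^Ta=\theta\rho .$$

Let $z^\delta=(1-\delta)z+a$. Monotonicity between $z^\delta$ and $z$ says that $(a-\delta z)^T(b-\theta\mathbf 1-\delta w^0)\ge0$. Expanding gives

$$(6)\qquad \tfrac12\theta\rho+\delta\,(a^Tw^0+z^Tb)\le\delta^2\gamma .$$

Let $\delta\to0$ along a sequence for which $a$ converges to some $v\in C$. By (6), the quantities $\theta$, $a^Tw^0$ and $z^Tb$ tend to zero. Hence $b\to w(z+v)-w^0$, and (5) holds.

Suppose $\mathbf 1^Tv<\rho$. Then eventually $\theta=0$, so $w(z^\delta)=(1-\delta)w^0+b\ge0$. By (6),

$$g(z^\delta)=(1-\delta)^2\gamma+(1-\delta)(a^Tw^0+z^Tb)\le(1-\delta)\gamma<g(z+v).$$

As $z^\delta\to z+v$, that point is not a local minimizer.

**THEOREM 2:** If $v$ is neutral at $z$, so is $sv$ for $0\le s\le1$. For these $s$,

$$(7)\qquad w_i(z+sv)=w_i(z)+se_i$$

whenever $z_i+v_i>0$. If $w$ is continuous and monotone on an open set containing the segment $[z,z+v]$, then (7) holds for all $i$.

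**PROOF:** We use Minty's argument [11]. Fix $0<s<1$, and put $\bar z=z+sv$ and $\bar w=w(z)+se$. Because $v^Te=0$, every $z'$ in the domain of monotonicity satisfies

$$(z'-\bar z)^T(w(z')-\bar w)=(1-s)(z'-z)^T\big(w(z')-w(z)\big)+s(z'-z-v)^T\big(w(z')-w(z+v)\big)\ge0 .$$

Let $z'$ approach $\bar z$ from above along the $i$-th coordinate. This gives $w_i(\bar z)\ge\bar w_i$. In the cases stated, $z'$ may also approach from below, which gives equality. Consequently $w(\bar z)\ge\bar w\ge w(z)$, and $g(\bar z)=\bar z^T\bar w=g(z)$.

**THEOREM 3:**

(i) Every false minimizer $z$ has a nonzero neutral vector $v$. In particular, every strict local minimizer is complementary, and a strictly monotone mapping has no false minimizers.

(ii) If (1) is strictly feasible, $v$ can be chosen so that $z+v$ is not a local minimizer.

(iii) Suppose that (1) is strictly feasible and $w$ is real-analytic on an open set $\Omega\supset R^N_+$. If $J$ is positive semi-definite on $\Omega$, or if $N\le2$, there are no false minimizers.

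**PROOF:** (i) At a false minimizer, neither alternative of Theorem 1 allows $v=0$. By Theorem 2 the segment $[z,z+v]$ is feasible and has constant gap. The equation $v^Te=0$ excludes strict monotonicity.

(ii) Let $\hat z\ge0$ and $w(\hat z)>0$. As in [8], monotonicity gives, for every feasible $z'$,

$$(8)\qquad w(\hat z)^Tz'\le g(z')+g(\hat z).$$

The neutral vectors at $z$ are therefore bounded. Apply Theorem 1 with $\rho$ so large that its first alternative is impossible.

(iii) Let $z$ be a false minimizer, and let $v\ne0$ be neutral at $z$. If $J$ is semi-definite on $\Omega$, then $w$ is monotone on a convex neighborhood of $[z,z+v]$, and (7) holds for all $i$.

If instead $N\le2$, choose $k$ with $z_kw_k(z)>0$. Then $v_k=0$ by (5). Since $v\ne0$, we must have $N=2$ and $z+v>0$, so again (7) holds for all $i$.

By analyticity, (7) persists for all $s\ge0$. The whole ray $z+sv$ is then feasible with gap $g(z)$, contrary to (8).

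**NOTE:** Part (ii) contains Moré's existence theorem: a global minimizer exists by (8), and (ii) shows that it cannot be false. Part (iii) shows that (4) has the fewest variables possible for a strictly feasible analytic example. Its degree is also least possible, by [3].

## II. Saddle Functions with Prescribed False Minima

Dantzig and Cottle apply their criterion to mappings derived from a saddle function. They assume strict convexity and concavity, and remark that strictness is unnecessary for quadratic functions. Our examples are of the same kind, and two of them come from cubic functions.

**DEFINITION 3:** Let the variables of a smooth function $K$ be divided into *primal* and *dual* ones. The *saddle mapping* of $K$ has $w_i=\partial K/\partial z_i$ for primal $i$ and $w_i=-\partial K/\partial z_i$ for dual $i$.

The symmetric part of the Jacobian of a saddle mapping is block diagonal. Its blocks are the primal Hessian of $K$ and the negative of the dual Hessian.

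**DEFINITION 4:** A *compact polynomial program* $(\Xi,p)$ asks for the minimum of a polynomial $p$ on a compact set $\Xi$, possibly empty, defined by finitely many weak polynomial inequalities. Its set of local minimizers is denoted by $L$.

We begin with a normal form.

**THEOREM 4:** For every compact polynomial program there are constants $\alpha,\beta>0$ and polynomials $P_1\equiv0,P_2,\dots,P_m$ of degree at most two with the following properties. Every point of

$$X=\{x\in R^n: P_j(x)\ge0,\ j=1,\dots,m\}$$

satisfies $x\ge0$, $\mathbf 1^Tx=\alpha$ and $|x|^2=\beta$. Some homeomorphism of $\Xi$ onto $X$ carries $p$ to $\sum_jP_j$, up to an additive constant.

**PROOF:** Introduce new variables for products of two earlier ones until the objective and all constraints have degree at most two. The feasible set remains compact, so it lies in a ball $|\xi|\le\rho$ with $\rho>0$. Adjoin a variable $\xi_0\ge0$ with $\xi_0^2+|\xi|^2=\rho^2$. Each new variable is a continuous function of the old ones. We may thus suppose that the feasible set lies on the sphere $|\xi|=\rho$ in some $R^k$.

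Put $x=(\rho\mathbf 1+\xi,\ \rho\mathbf 1-\xi)$. That is, substitute $\xi_i=x_i-\rho$ and impose $x_i+x_{k+i}=2\rho$. Then $x\ge0$, $\mathbf 1^Tx=2k\rho$ and $|x|^2=2(k+1)\rho^2$.

Write each equation as two inequalities, and list all the inequalities as $P_2\ge0,\dots,P_{m-1}\ge0$. Finally put $P_m=p+c_0-\sum_{j<m}P_j$, with $c_0$ so large that $P_m\ge0$ is redundant.

In the main theorem, each case retains two of the three conditions of Theorem 3(iii). Case (A) gives up semi-definiteness outside the orthant, case (B) gives up strict feasibility, and case (C) gives up analyticity.

**THEOREM 5:** For every compact polynomial program $(\Xi,p)$ there are constants $c$ and $\kappa>0$, and three saddle mappings, as follows.

(A) The first is quadratic. Its Jacobian is positive semi-definite on the orthant, and positive definite at every point of the orthant outside one facet. Program (1) is strictly feasible and has exactly one complementary solution. The false minimizers form a set homeomorphic to $L\times[0,1)$, and the gap at $(\xi,y)$ is $p(\xi)+c$.

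(B) The second is quadratic, with positive semi-definite Jacobian on an open set containing the orthant. The feasible set of (1) is homeomorphic to $\Xi\times R^2_+$, and the gap at $(\xi,r,y)$ is $p(\xi)+c+\kappa r>0$. Thus the false minimizers correspond to $L\times[0,\infty)$.

(C) The third is infinitely differentiable, with positive semi-definite Jacobian on an open set containing the orthant. Program (1) is strictly feasible, and its false minimizers and their gaps are as described in (A).

**PROOF:** Use the normal form of Theorem 4. The plan is to introduce variables $u_1,\dots,u_m$ and force $u=\mathbf 1$ by Megiddo's device. The components of $w$ paired with these variables can then carry the arbitrary constraints $P_j\ge0$.

*Step 1. A convex cubic.* Write $\zeta=(x,u)$, and put

$$S=1+\mathbf 1^T\zeta,\qquad \Phi(\zeta)=S^3+S|\zeta|^2 .$$

For any direction $h$, with $\eta=\mathbf 1^Th$,

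$$h^T\Phi''h=6S\eta^2+2S|h|^2+4\eta\,\zeta^Th .$$

For $\zeta\ge0$ we have $|\zeta|\le S$, and so $|4\eta\,\zeta^Th|\le4S\eta^2+S|h|^2$. Hence $h^T\Phi''h\ge S|h|^2$.

At $u=\mathbf 1$, all the derivatives $\partial\Phi/\partial u_j$ equal the same convex quadratic,

$$G(x)=3S^2+2S+|x|^2+m,\qquad S=1+m+\mathbf 1^Tx .$$

Let $\Gamma$ be the value of this expression when $\mathbf 1^Tx$ is replaced by $\alpha$ and $|x|^2$ by $\beta$. Then $G=\Gamma$ on $X$, and $G(0)<\Gamma$.

The Hessian of $\sum_j(u_j-1)P_j(x)$ has affine entries. Let $\Lambda$ be the sum of the absolute values of all their coefficients. The norm of this Hessian is at most $\Lambda S$ for $\zeta\ge0$. With $\lambda=\Lambda+1$, the cubic

$$F(\zeta)=\lambda\Phi(\zeta)+\sum_j(u_j-1)\big(P_j(x)-\lambda\Gamma\big)$$

therefore satisfies $h^TF''h\ge|h|^2$ for $\zeta\ge0$.

*Step 2. Case (B).* Take $\zeta$ primal and two scalars $r,y$ dual, and put

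$$K^B=F(\zeta)+r\,(G(x)-\Gamma)+y\,|u-\mathbf 1|^2 .$$

Its saddle mapping is

$$(9)\qquad\begin{aligned}
w_x&=\lambda\nabla_x\Phi+\textstyle\sum_j(u_j-1)\nabla P_j(x)+r\nabla G(x),\\
w_{u_j}&=\lambda(\partial\Phi/\partial u_j-\Gamma)+P_j(x)+2y(u_j-1),\\
w_r&=\Gamma-G(x),\\
w_y&=-|u-\mathbf 1|^2 .
\end{aligned}$$

The dual Hessian vanishes. The primal Hessian $H$ satisfies $h^THh\ge|h|^2$ on the orthant, so it is positive definite on an open set containing the orthant.

At a feasible point, $w_y\ge0$ gives $u=\mathbf 1$, and hence $w_{u_j}=\lambda(G(x)-\Gamma)+P_j(x)$. Since $P_1\equiv0$, the inequalities $w_{u_1}\ge0$ and $w_r\ge0$ give $G(x)=\Gamma$. The remaining inequalities $w_{u_j}\ge0$ now say that $x\in X$.

Conversely, every point with $x\in X$, $u=\mathbf 1$ and $r,y\ge0$ is feasible. Here $w_x\ge0$ because $\Phi$ and $G$ have non-negative coefficients.

At such a point $S=1+m+\alpha$, and direct substitution gives

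$$(10)\qquad g=c_1+\sum_jP_j(x)+\kappa r,$$

where

$$c_1=\lambda\,x^T\nabla_x\Phi=\lambda\big[\alpha(3S^2+\beta+m)+2S\beta\big],\qquad \kappa=x^T\nabla G=(6S+2)\alpha+2\beta .$$

Both are positive constants, so the gap is positive. The local minimizers are the points with $r=0$ at which $x$ locally minimizes $\sum_jP_j$ on $X$. This proves (B).

For later use, set $x=0$, $r=0$ and $u=T\mathbf 1$. Every derivative $\partial\Phi/\partial\zeta_i$ grows quadratically in $T$. At $y=0$ the other terms of $w_x$ and $w_u$ grow at most linearly, and for $T\ge1$ the term in $y$ is non-negative. We may therefore fix $T\ge1$ so that, at this point,

$$(11)\qquad w_x>0,\quad w_u>0,\quad w_r>0\qquad\text{for all }y\ge0 .$$

*Step 3. Case (A).* Add a primal variable $t$, and put

$$K^A=K^B+\tfrac12t^2+t\big(2-r^2-(y-1)^2\big).$$

The components $w_x$ and $w_u$ are unchanged, while

$$\begin{aligned}
w_r&=\Gamma-G(x)+2tr,\\
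w_y&=2t(y-1)-|u-\mathbf 1|^2,\\
w_t&=t+2-r^2-(y-1)^2 .
\end{aligned}$$

In the order $(\zeta,t,r,y)$, the symmetric part of the Jacobian is $\operatorname{diag}(H,1,2t,2t)$. It is positive semi-definite on the orthant, and positive definite there when $t>0$. Taking $y=2$ and $t$ large at the point in (11) gives strict feasibility.

A complementary solution therefore exists. A feasible point with $t=0$ is feasible for (9) and has the positive gap (10), so every complementary solution has $t>0$. Two complementary solutions $z,z'$ satisfy $(z'-z)^T(w(z')-w(z))\le0$. The Jacobian is positive definite on the segment between them, so $z=z'$ by (2).

Consider next the relatively open part of the feasible set where $y<1$. There $w_y\ge0$ forces $t=0$ and $u=\mathbf 1$. This part is thus described by

$$x\in X,\qquad 0\le y<1,\qquad 0\le r\le\sqrt{2-(y-1)^2},$$

and its gap is (10). Its local minimizers are exactly the points with $r=0$ whose $x$ corresponds to a point of $L$. All of them are false.

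It remains to exclude false minimizers with $y\ge1$. Let $v$ be neutral at a feasible point with $y\ge1$. From $v^Te=0$ and (2) we get $v_\zeta=0$ and $v_t=0$. Then

$$0\le e_t=-v_r(2r+v_r)-v_y\big(2(y-1)+v_y\big),$$

so $v_r=v_y=0$. By Theorem 3(i), the point is not a false minimizer. This proves (A).

*Step 4. Case (C).* Choose an infinitely differentiable $\varphi$ which vanishes for $y\le1$ and is strictly increasing and unbounded for $y\ge1$. Put

$$K^C=K^B-\int_0^y\varphi(s)\,ds .$$

The only change in (9) is that $w_y=\varphi(y)-|u-\mathbf 1|^2$. The symmetric part of the Jacobian is $\operatorname{diag}(H,0,\varphi'(y))$. Taking $y$ large in (11) gives strict feasibility. Where $y<1$, the program is that of case (B).

Let $v$ be neutral at a feasible point with $y\ge1$. As before, $v_\zeta=0$. Hence

$$0=v^Te=v_y\big(\varphi(y+v_y)-\varphi(y)\big),$$

and $v_y=0$. Suppose $v_r>0$. Then $v^Tw(z)=0$ gives $G(x)=\Gamma$. Also $z^Te=v_r\,x^T\nabla G(x)=0$ gives $x=0$, since $\nabla G>0$ on the orthant. This contradicts $G(0)<\Gamma$. Thus $v=0$, and Theorem 3(i) completes the proof.

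**NOTE:** The interval factor in Theorem 5 cannot be removed, since by Theorems 2 and 3 a false minimizer is never strict. The examples are also necessarily degenerate. By Sard's theorem, adding almost any constant vector to an infinitely differentiable $w$ makes the active constraint gradients independent at every feasible point, and the criterion of [3] then applies.

### Consequences for Computation

For an affine monotone mapping, feasibility of (1) is a linear programming question, and [3, Theorem 12] gives a short certificate of infeasibility. Quadratic mappings monotone on the orthant are as easy to recognize as affine ones, since $J(z)=J_0+\sum_iz_iJ_i$ is positive semi-definite for all $z\ge0$ exactly when $J_0,\dots,J_N$ are. Their feasibility problem is much harder.

Let $\exists\mathbb R$ be the class of problems reducible in polynomial time to the existential theory of the reals. It contains NP. We use the following result of Schaefer [15]: it is $\exists\mathbb R$-complete to decide whether given rational polynomials of degree at most two have a common zero in the unit ball.

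**THEOREM 6:** Consider quadratic mappings with rational coefficients that are monotone on the orthant.

(i) Deciding whether (1) is feasible is $\exists\mathbb R$-complete.

(ii) Deciding whether (1) has a false minimizer is $\exists\mathbb R$-hard, even among strictly feasible programs with exactly one complementary solution.

(iii) Among the programs in (ii), the gap can take $2^{\Omega(N)}$ different values at false minimizers.

**PROOF:** The question in (i) clearly lies in $\exists\mathbb R$. Given an instance of Schaefer's problem, let $\Xi$ be its set of zeros in the unit ball, and let $p=0$. In Theorem 4 we may take $\rho=1$ and $c_0=2$: the paired inequalities cancel in the sum, leaving $1-|\xi|^2+\xi_0\le2$.

The constants $\alpha,\beta,\Gamma,\lambda$ are given by explicit rational formulas, so mappings (A) and (B) can be written down in polynomial time. Program (B) is feasible exactly when $\Xi\ne\emptyset$. Program (A) has a false minimizer exactly when $L\ne\emptyset$, which by compactness is the same condition.

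For (iii), take $\Xi=\{0,1\}^k$, defined by $\xi_i^2=\xi_i$, and $p=\sum_i2^i\xi_i$. Mapping (A) has $O(k)$ variables, and its false minimizers have $2^k$ different gaps.

In particular, unless NP = coNP, infeasible programs of this class cannot all have polynomial-size certificates that are verifiable in polynomial time.

## III. Non-Existence of a Complementary Solution: A Polynomial Example

Dorn [4] proved that an affine mapping with positive definite matrix has a complementary solution. Dantzig and Cottle [3, Theorem 7] showed that positive principal minors suffice. Cottle [1] extended this to nonlinear mappings whose Jacobians have all principal minors between two positive constants, a condition studied further by Megiddo and Kojima [10].

Positivity alone is insufficient, as $w=-e^{-z}$ shows. An increasing polynomial is unbounded, however, so one may hope that polynomial mappings need no further condition. The nearest polynomial example known to us is the mapping $(z_1,\,z_1z_2-1)$ used by Pham and Nguyen [13, Example 4.1]. Its Jacobian is singular along an edge of the quadrant.

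The mapping below has minors bounded away from zero on the whole closed quadrant. Like Pinchuk's counterexample to the real Jacobian conjecture [14], it stays bounded along a thin region near a hyperbola.

For $z\in R^2_+$ put $X=1+z_1$ and $Y=1+z_2$, and define

$$a=\tfrac43(X^3-Y^3)-X-Y,\qquad b=X^2-Y^2-1,$$

$$(12)\qquad w_1=a,\qquad w_2=Y-X-b^2-a-a^3 .$$

**THEOREM 7:** Every principal minor of the Jacobian of (12) is at least $1$ on $R^2_+$. No $z\ge0$ satisfies $w(z)\ge0$.

**PROOF:** If $w_1=a\ge0$, then $X>Y$, and so $w_2<0$. This proves the second assertion.

For the first, put $u=X-Y$ and $v=X+Y$. Since $X,Y\ge1$,

$$(13)\qquad v\ge2,\qquad v^2-u^2=4XY\ge2v,\qquad b=uv-1,\qquad a=vb+\tfrac13u^3 .$$

The diagonal entries of the Jacobian are $\partial w_1/\partial z_1=4X^2-1\ge3$ and

$$\frac{\partial w_2}{\partial z_2}=1+4bY+(1+3a^2)(4Y^2+1).$$

If $b\ge-1$, the latter is at least $1+(2Y-1)^2$. If $b<-1$, then $u<0$, and (13) gives $a\le2b$. Hence $a^2\ge|b|$, and the term $12a^2Y^2$ exceeds $4|b|Y$. In both cases the entry is at least $1$.

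The terms $-a-a^3$ of $w_2$ do not affect the determinant, and $\partial(u,v)/\partial(X,Y)=2$. Differentiating with respect to $u$ and $v$, we obtain

$$\det J=2\big[(2uv-1)(1+2bv)-2bu(u^2+v^2)\big]=2\Delta,$$

where

$$\Delta=1+2b\,(1+vb-u^3),\qquad vb-u^3=u(v^2-u^2)-v .$$

There are three cases.

1. If $u\le0$, then $b<0$ and $1+vb-u^3\le1-v<0$. Thus $\Delta\ge1$.
2. If $u>0$ and $b<0$, then $-2bu^3>0$. Thus $\Delta\ge1+2b+4b^2\ge\frac34$.
3. If $b\ge0$, then $1+vb-u^3\ge0$. This is immediate for $u\le1$, and for $u\ge1$ it follows from $u(v^2-u^2)\ge2v$. Thus $\Delta\ge1$.

Hence $\det J\ge\frac32$ throughout the quadrant.

Strict feasibility does not restore existence.

**COROLLARY:** There is a polynomial mapping in three variables, with all principal minors of its Jacobian at least $1$ on $R^3_+$, for which (1) is strictly feasible, has gap greater than $2$ at every feasible point, and has no local minimizer.

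**PROOF:** Take $(w_1,\;w_2+z_3-1,\;z_3+1)$, with $w_1,w_2$ as in (12). The Jacobian is block triangular, so the bound on the minors follows from Theorem 7. The point $(1,0,z_3)$ is strictly feasible for large $z_3$. At any feasible point $w_2<0$, so $z_3>1$, and the gap is at least $z_3(z_3+1)>2$.

The last assertion follows by the multiplier argument of [1] and [3]. Write $w$ for the new mapping. At a local minimizer, the Fritz John conditions give $(\lambda_0,\lambda)\ge0$, not zero, and $\mu\ge0$ such that

$$\lambda_0(w+J^Tz)-J^T\lambda=\mu,\qquad \lambda_iw_i=\mu_iz_i=0 .$$

With $h=\lambda_0z-\lambda$, it follows that

$$h_i(J^Th)_i=-\lambda_0^2z_iw_i-\lambda_i\mu_i\le0\quad\text{for every }i.$$

For a matrix with positive principal minors, these inequalities force $h=0$ [5]. Thus $\lambda=\lambda_0z$ and $\lambda_0>0$. This gives $z^Tw=0$, a contradiction.

**NOTE:** No such polynomial example has a positive definite Jacobian on the orthant. Suppose that one had no complementary solution. Apply [7] to $w$ on the simplex $\{z\ge0:\mathbf 1^Tz\le\rho\}$. The resulting point $z^\rho$ must have $\mathbf 1^Tz^\rho=\rho$, since otherwise it would be complementary. Monotonicity gives $w(z)^T(z-z^\rho)\ge0$ on the simplex. A limit point $d$ of $z^\rho/\rho$ as $\rho\to\infty$ therefore satisfies $d^Tw(z)\le0$ for all $z\ge0$. This is impossible, because $d^Tw(sd)$ is a polynomial in $s$ that is strictly increasing for $s\ge0$.

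The two hypotheses that give the same existence theorem in [3] thus behave differently for polynomial mappings on the orthant. We do not know whether an example like that of Theorem 7 can be quadratic when more variables are allowed.
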